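\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\T{{\mathbb T}}
\def\X{{\cal X}}
\def\I{{\cal I}}
\def\D{{\cal D}}
\def\TT{{\cal T}}
\def\CC{{\cal C}}
\def\e{\varepsilon}
\def\z{\zeta}
\def\E{{\bf E}}
\def\Ind{{\mathbb I}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\Re{{\rm Re\,}}
\title{Exact predictors for discrete time processes with degenerate spectrum: an entropy criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Szeg\H{o}--Kolmogorov theorem says when the next value of a process can be approximated arbitrarily well by linear combinations of its past values. We determine, for an arbitrary scalar spectral measure, when it is exactly the sum of one mean-square convergent series in the past values. This happens if and only if the logarithmic integral of the spectrum remains divergent after the spectrum is averaged over any family of disjoint arcs that leaves a set of positive length uncovered and whose distribution over dyadic scales has finite Shannon entropy. The same criterion governs exact pathwise prediction of the class of sequences dominated by the measure. It holds for some absolutely continuous spectra, fails whenever the logarithm of the density is integrable on an arc, and depends on the singular part. When it holds, the predictor can be chosen so that its first $n$ coefficients amplify the variance of white noise by $o(\log n)$.

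{\rm Index terms} --- Autoregressive representation, causal convolution, deterministic processes, entropy, prediction, Szeg\H{o}--Kolmogorov theorem.

MSC classification: 60G25, 42A63, 30B30, 93E10.
\end{abstract}

\section{Introduction}

This paper concerns the difference between predicting a discrete time process with an arbitrarily small error and predicting it exactly. A stationary process $\xi$ is called deterministic if $\xi(t+1)$ is a mean-square limit of linear combinations of earlier values. By the Szeg\H{o}--Kolmogorov theorem, this is equivalent to $\int\log w=-\infty$, where $w$ is the density of the spectral measure (see \cite{Bi}). The coefficients of the combinations are allowed to change as the accuracy grows. Dokuchaev \cite{Do} constructed them explicitly, in a pathwise setting, for sequences whose spectrum decays like $\exp(-c|\omega-\pi|^{-q})$ with $q>1$. Each of his kernels produces an interval containing the next value. Shrinking the interval requires new kernels, whose norms and sensitivity to noise tend to infinity. The results on the rate of approximation \cite{BG,BKS} and on prediction from an incomplete past \cite{OU} also concern sequences of predictors.

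One would like to have a single kernel $k$ such that
\begin{equation}\label{AR}
\xi(t+1)=\sum_{s=0}^{\infty}k(s)\,\xi(t-s).
\end{equation}
For nondeterministic processes, the problem of expanding the best predictor in such a series goes back to Wiener and Masani \cite{WM}; see also \cite{Bl}. There the coefficients are dictated by the spectral factorization, and only convergence is in question. A deterministic process has no such factorization, so the coefficients have to be found as well.

It is known that (\ref{AR}) is possible when the spectral measure is singular. This follows from the work of Poltoratski \cite{Po} and of Kwapie\'n and Mycielski \cite{KM}; see also Herr and Weber \cite{HW}. Two other results are close to our problem. Kozma and Olevskii \cite{KO} proved that every measurable function on the circle is the sum of a power series converging in measure. Khrushchev \cite{Kh} studied polynomials that tend to zero on a subset of the circle and, with controlled growth, to a nonzero function in the disc. For power growth, he identified the obstruction as the Beurling--Carleson sets of positive length, that is, the closed sets whose gaps $I$ satisfy $\sum|I|\log(1/|I|)<\infty$. We know of no earlier criterion for (\ref{AR}) when the spectrum has an absolutely continuous part.

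We give a necessary and sufficient condition for every spectral measure (Theorem \ref{ThM}). Take disjoint arcs that leave a set of positive length uncovered, and spread the spectral mass of each arc uniformly over that arc. Let $\delta_n$ be the total length of the arcs of size about $2^{-n}$. Representation (\ref{AR}) exists if and only if the process stays deterministic under every such averaging with
\[
\sum_n\delta_n\log(1/\delta_n)<\infty .
\]
Unlike the Beurling--Carleson sum, this entropy measures how many different sizes the arcs have, and not how small they are.

The criterion shows that the restriction to interval prediction in \cite{Do} cannot be removed for the classes considered there. It also shows that exact prediction is not confined to singular spectra: it is possible for some band-limited spectral densities and for some densities that are positive almost everywhere (Theorem \ref{ThE}).

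Section \ref{secMain} contains the definitions and the statements, and Section \ref{secProof} the proofs. The effect of noise is estimated in Section \ref{secRob}. Section \ref{secCon} lists some consequences and limitations.

\section{Definitions and main result}\label{secMain}

Let $\T$ be the unit circle and $m$ the arc length on $\T$, normalized by $m(\T)=1$. We write $|B|=m(B)$ and measure distances on $\T$ in the same units. Let $\mu$ be a nonzero finite positive Borel measure on $\T$, and let $w$ be the density of its absolutely continuous part. We denote by $\|\cdot\|_\mu$ the norm of $L_2(\mu)$. For an arc $I$, put $\mu_I=\mu(I)/|I|$.

Let $\X(\mu)$ be the class of sequences
\[
x(t)=\int_\T \z^t f(\z)\,d\mu(\z),\qquad t=0,\pm1,\pm2,\dots,\qquad f\in L_\infty(\mu).
\]
If $d\mu=w\,dm$, these are the sequences whose Z-transform is bounded on $\T$ by a multiple of $w$. The classes of \cite{Do} consist of the real sequences obtained with $w(\z)=\exp(-c|1+\z|^{-q})$. We also consider a wide sense stationary process $\xi$ with $\E\,\xi(t)\overline{\xi(s)}=\int\z^{t-s}d\mu$.

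\begin{definition}
A sequence $\{k(s)\}_{s\ge0}$ is an exact predictor for $\X(\mu)$ if
\[
x(t+1)=\lim_{n\to\infty}\sum_{s=0}^{n}k(s)\,x(t-s)\qquad\hbox{for all $x\in\X(\mu)$ and all $t$.}
\]
If such a sequence exists, $\X(\mu)$ is called exactly predictable.
\end{definition}

\begin{definition}
Let $\I$ be a finite or countable family, possibly empty, of pairwise disjoint arcs of positive length. An arc may contain either or both of its endpoints. For $n\ge0$, let $\delta_n$ be the total length of the arcs $I\in\I$ with $2^{-n-1}<|I|\le 2^{-n}$. The entropy of $\I$ is
\[
H(\I)=\sum_{n\ge0}\delta_n\log(1/\delta_n),
\]
where the terms with $\delta_n=0$ are zero. The family is admissible if $\sum_{I\in\I}|I|<1$ and $H(\I)<\infty$. The averaged density $w_\I$ equals $\mu_I$ on each $I\in\I$ and equals $w$ elsewhere.
\end{definition}

For a sequence $a=\{a_s\}_{s\ge0}$, or for the power series with these coefficients, put
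\[
\|a\|_*^2=\sup_{n\ge0}\sum_{s=n}^{2n}|a_s|^2 .
\]

\begin{theorem}\label{ThM}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The class $\X(\mu)$ is exactly predictable.
\item[(ii)] There is a sequence $k$ such that (\ref{AR}) holds with mean-square convergence.
\item[(iii)] For every $f\in L_2(\mu)$, $\e>0$ and integer $s_0\ge0$, there is a series $\sum_{s\ge s_0}a_s\z^s$ that converges to $f$ in $L_2(\mu)$ and satisfies $\|a\|_*\le\e$ and $\sum_{s=n}^{2n}|a_s|^2\to0$ as $n\to\infty$.
\item[(iv)] For every admissible family $\I$,
\[
\int_\T\log w_\I\,dm=-\infty .
\]
\end{itemize}
\end{theorem}

The empty family in (iv) gives the Szeg\H{o}--Kolmogorov condition. Singular measures satisfy (iv), since $w_\I$ then vanishes almost everywhere outside the arcs. If $\mu$ is invariant under complex conjugation, as it is for real processes, then $k$ in (ii) can be replaced by its real part.

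\begin{corollary}\label{cor}
If $\log w$ is integrable on some arc, then $\X(\mu)$ is not exactly predictable. This applies, in particular, whenever $w$ is continuous and not identically zero.
\end{corollary}

The next result evaluates the criterion on a family of spectra. Write $\z=e^{2\pi iy}$ with $y\in[0,1)$, and expand $y$ in base two. Choose integers $l_i\ge3$ and $n_i\ge1$ with $n_{i+1}\ge n_i+l_i$ and $\sum_i2^{-l_i}<\infty$. The digits in positions $n_i+1,\dots,n_i+l_i$ form the $i$th block. Let $G_i$ be the set of $\z$ for which all digits of the $i$th block are equal, and put
\[
E=\T\setminus\bigcup_iG_i,\qquad u=\sum_i l_i\,\Ind_{G_i}.
\]
The sets $G_i$ are independent and $|G_i|=2^{1-l_i}$. Hence $|E|>0$, and $u$ is finite almost everywhere.

\begin{theorem}\label{ThE}
\begin{itemize}
\item[(i)] Let $d\mu=w\,dm$, where $\Ind_E\le w\le2^{-u}$. Then $\X(\mu)$ is exactly predictable if and only if $\sum_i l_i2^{-l_i}=\infty$.
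\item[(ii)] For every choice of the blocks, there is a finite purely atomic measure $\mu'$ such that $\X(\Ind_E\,m+\mu')$ is not exactly predictable.
\end{itemize}
\end{theorem}

The densities $\Ind_E$ and $2^{-u}$ are even up to null sets. The first vanishes near $\z=-1$, and the second is positive almost everywhere. If $2^{l_i}$ is of order $i\log^\alpha i$ with $\alpha>1$, then exact prediction is possible precisely when $\alpha\le2$. The positions $n_i$, which can make the gaps of $E$ as small as we please, play no role. By part (ii), the singular part of the spectrum can destroy exact predictability, although it has no influence on the Szeg\H{o}--Kolmogorov condition.

\section{Proofs}\label{secProof}

Let $\D_n$ be the partition of $\T$ into $2^n$ half-open dyadic arcs, called the arcs of generation $n$. We write $v_I$ for the mean of a function $v$ over $I$, and $Pv$, $P\mu$ for Poisson integrals. Hardy spaces refer to the unit disc. For $A(z)=\sum a_sz^s$, put $S_nA=\sum_{s\le n}a_sz^s$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

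The use of a sawtooth domain in Lemma \ref{L1} and of outer functions in Lemma \ref{L4} follows Khrushchev \cite{Kh}. Lemma \ref{L3} is a statement of Frostman type; a related lemma, with a fixed gauge function in place of the entropy, is due to Bergqvist and Malman \cite{BM}. The rounding step in its proof is in the spirit of the functional representation lemma of Li and El Gamal \cite{LE}. The final assembly of a series from polynomial blocks is the usual one in theorems of Menshov type \cite{KO}.

\begin{lemma}\label{L1}
Statement (i) of Theorem \ref{ThM} implies statement (iv).
\end{lemma}

{\it Proof of Lemma \ref{L1}.} Let $k$ be an exact predictor, and consider the formal series $A(z)=1-\sum_{s\ge0}\overline{k(s)}z^{s+1}$. By Definition 1, $S_nA\to0$ weakly in $L_1(\mu)$. Hence $M=\sup_n\|S_nA\|_{L_1(\mu)}$ is finite. By Mazur's theorem, there are convex combinations $Q$ of the $S_nA$ with arbitrarily small norm in $L_1(\mu)$. Each of them satisfies $Q(0)=1$ and $\|S_nQ\|_{L_1(\mu)}\le M$ for all $n$.

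For $|\lambda|<1$, we have $Q(\lambda\z)=(1-\lambda)\sum_n\lambda^n(S_nQ)(\z)$. Therefore
\[
\int|Q(\lambda\z)|\,d\mu(\z)\le M\,\frac{|1-\lambda|}{1-|\lambda|}.
\]
Multiplying by $(1-r)^2|1-\lambda|^{-3}$ and averaging over $|\lambda|=r$, we obtain
\begin{equation}\label{QU}
\int|Q(r\z)|\,U(r\z)\,dm(\z)\le M,\qquad\hbox{where}\quad U(z)=\int\frac{(1-|z|)^2}{|\z-z|^3}\,d\mu(\z).
\end{equation}
For $J\in\D_l$, let $R_J=\{r\z:\ \z\in J,\ 2^{-l-1}<1-r\le2^{-l}\}$ and $M_J=\sup_{R_J}|Q|U$. On the disc with center $z$ and radius $(1-|z|)/2$, the function $U$ varies by a bounded factor and $|Q|$ is subharmonic. If one center is chosen in each $R_J$, $J\in\D_l$, these discs have bounded overlap and lie in an annulus of width $C2^{-l}$. The mean value inequality and (\ref{QU}) thus give
\begin{equation}\label{MJ}
\sum_{J\in\D_l}|J|\,M_J\le CM,\qquad l\ge0 .
\end{equation}

Suppose that $\I$ is admissible and $\int\log w_\I\,dm>-\infty$. Since $w_\I$ is integrable, this means that $\log^+(1/w_\I)$ is integrable. Let $K$ be the complement of the union of the interiors of the arcs of $\I$. Then $|K|>0$, and
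\[
\Omega=\{r\z:\ 0\le r<1-\dist(\z,K)\}
\]
is a Jordan domain with rectifiable boundary. Let $\sigma$ be its harmonic measure at $0$. By the theorem of F.~and M.~Riesz, harmonic measure and length on such a boundary have the same null sets \cite[Ch.~VI]{GM}. Hence $\sigma(K)>0$. By the maximum principle, $\sigma\le m$ on $K$. Also $\sigma(R_J)\le C|J|$, because $P\Ind_J\ge c$ on $R_J$.

Let $I\in\I$ and $2^{-n-1}<|I|\le2^{-n}$. The part of $\partial\Omega\setminus K$ over $I$ meets only boxes $R_J$ of generations $l\ge n$, at most four for each $l$. At its points in the boxes of generation $l$, we have $U\ge c\,4^{n-l}\mu_I$. Consequently,
\begin{equation}\label{logU}
\int_{\partial\Omega\setminus K}\log^+\frac1U\,d\sigma\le C\sum_{I\in\I}|I|\Big(1+\log^+\frac1{\mu_I}\Big)<\infty .
\end{equation}
The arcs $J\in\D_l$ whose boxes meet $\partial\Omega$ have total length at most $8\sum_{n\le l}2^{n-l}\delta_n$. The function $\psi(y)=y\log(1+CM/y)$ is increasing and subadditive. By (\ref{MJ}) and Jensen's inequality,
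\begin{equation}\label{logQU}
\int_{\partial\Omega\setminus K}\log^+(|Q|U)\,d\sigma\le C\sum_l\psi\Big(8\sum_{n\le l}2^{n-l}\delta_n\Big)\le C\sum_{n\ge0}\sum_{j\ge0}\psi(2^{3-j}\delta_n).
\end{equation}
The last sum is finite because $H(\I)<\infty$. Neither bound depends on $Q$. Jensen's inequality also gives
\[
\int_K\log|Q|\,d\sigma\le\sigma(K)\log\frac{\|Q\|_{L_1(\mu)}}{\sigma(K)}+\int_K\log^+\frac1w\,dm .
\]
Together with (\ref{logU}) and (\ref{logQU}), this shows that $\int\log|Q|\,d\sigma<0$ when $\|Q\|_{L_1(\mu)}$ is small enough. But $\int\log|Q|\,d\sigma\ge\log|Q(0)|=0$, a contradiction. $\Box$

\medskip
For the converse we use a local dyadic form of (iv).

\medskip
\noindent{\bf Condition (D).} If $I_0$ is a dyadic arc and $\I$ is a family of disjoint dyadic subarcs of $I_0$ with $\sum_{I\in\I}|I|<|I_0|$ and $H(\I)<\infty$, then $\int_{I_0}\log^+(1/w_\I)\,dm=\infty$.

\begin{lemma}\label{L2}
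Statement (iv) implies (D). If $\mu$ satisfies (D), then so does every positive measure bounded by a multiple of $\mu$.
\end{lemma}

{\it Proof of Lemma \ref{L2}.} Suppose that $I_0$ and $\I$ violate (D). Every arc of $\I$ lies in one of the halves of $I_0$. Both halves have positive $\mu$-measure, since $w_\I>0$ almost everywhere on $I_0$. Let $J$ be a half in which the uncovered set has positive length. The arcs of $\I$ lying in $J$, together with the arc $\T\setminus J$, form an admissible family that violates (iv). The second assertion holds because $w_\I$ is monotone and homogeneous in $\mu$. $\Box$

\medskip
The next lemma turns (D) into a function $v$ that has a prescribed mean, is large only where $\mu$ is small, and obeys an exponential bound at each scale separately.

\begin{lemma}\label{L3}
Let $\mu$ satisfy (D), and let $L>0$, $\kappa\ge1$ and an integer $n_0\ge1$ be given. There exist a finite partition $\TT$ of $\T$ into dyadic arcs of generations at least $n_0$, and a function $v\ge0$ constant on each $T\in\TT$, with the following properties.
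\begin{itemize}
\item[(a)] $v_I=L$ for all $I\in\D_{n_0}$.
\item[(b)] $e^{v_T}\mu(T)\le\mu(T)+|T|$ for all $T\in\TT$.
\item[(c)] For every $n\ge0$, we have $\sum|I|e^{\kappa v_I}\le2e^{8\kappa L}$, where the sum is over the arcs $I\in\D_n$ that contain an arc of $\TT$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L3}.} We work in each $I_0\in\D_{n_0}$ separately. Put $\theta=1/(4\kappa)$ and $\beta_I=|I|/|I_0|$. For $N>n_0$, consider the tree of dyadic subarcs of $I_0$ of generations $n_0,\dots,N$, and let $n(I)$ be the generation of $I$. A cut is a partition of $I_0$ into arcs of this tree. Let
\[
\phi_I=\log^+\frac1{\mu_I+1/N}.
\]
Let $\cal G$ be the compact convex set of arrays $g_I\ge0$, indexed by the arcs with $n(I)<N$, such that
\begin{equation}\label{budget}
\sum_{n(I)=n}\beta_Ie^{g_I}\le2,\qquad n_0\le n<N .
\end{equation}
For $g\in\cal G$, put
\[
c_I=2L+\theta(\phi_I+g_I)\quad\hbox{if }n(I)<N,\qquad c_I=\theta\phi_I\quad\hbox{if }n(I)=N .
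\]
The cost of a cut $\CC$ is $\sum_{I\in\CC}\beta_Ic_I$.

{\it Step 1: for some $N$ and some $g\in\cal G$, every cut costs at least $L$.} Suppose not, and fix $N$. The cost is affine in $g$. By the minimax theorem, there is a probability distribution on cuts whose expected cost is at most $L$ for all $g\in\cal G$. Let $\pi_I$ be the probability that $I$ belongs to the cut, and let $d_n=\sum_{n(I)=n}\beta_I\pi_I$. The numbers $\pi_I$ sum to one along every branch of the tree, and $\sum_nd_n=1$. Put
\[
\gamma_I=\log(1+\pi_I/d_{n(I)}),
\]
with $\gamma_I=0$ if $d_{n(I)}=0$. The array $g_I=\gamma_I$ satisfies (\ref{budget}). For this array, the bound on the expected cost gives $2L(1-d_N)\le L$. In particular, $\gamma_I\le\log3$ when $n(I)=N$, and we obtain
\begin{equation}\label{dual}
d_N\ge\frac12,\qquad \sum_I\beta_I\pi_I(\phi_I+\gamma_I)\le\frac L\theta+\log3 .
\end{equation}

We now construct another random cut, with the same probabilities $\pi_I$ and with bounded expected entropy. Let $s_I=1-\sum_{J\supsetneq I}\pi_J$. Let $\alpha_I=\pi_I/s_I$, with $\alpha_I=1$ if $s_I=0$. Note that $\alpha_I=1$ when $n(I)=N$. Take independent random variables $\tau_{n_0},\dots,\tau_N$, uniform on $(0,1)$. Let $\CC$ consist of the maximal arcs $I$ with $\tau_{n(I)}\le\alpha_I$. Then $\CC$ is a cut, and it contains $I$ with probability
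\[
\alpha_I\prod_{J\supsetneq I}(1-\alpha_J)=\alpha_Is_I=\pi_I .
\]
Let $D_n$ be the sum of $\beta_I$ over the arcs of generation $n$ in $\CC$. If $d_n=0$, then $D_n=0$ almost surely. Otherwise we use the inequality $D\log(1/D)\le D\log(1/y)+y$ with $y=(1+\tau_n/d_n)^{-2}$. Here $\E y\le d_n$. For an arc $I\in\CC$ of generation $n$, we have $\tau_n\le\pi_I/s_I$, and so $\log(1/y)\le2\gamma_I+2\log(1/s_I)$. It follows that
\[
\E\sum_nD_n\log\frac1{D_n}\le1+2\sum_I\beta_I\pi_I\Big(\gamma_I+\log\frac1{s_I}\Big),
\]
where the terms with $\pi_I=0$ are omitted. Along each branch,
\[
\sum\pi_I\log(1/s_I)\le\sum\int_{s_I-\pi_I}^{s_I}\log(1/s)\,ds=1 .
\]
In view of (\ref{dual}), the nonnegative random variable
\[
Y=\sum_nD_n\log(1/D_n)+\sum_{I\in\CC}\beta_I\phi_I
\]
therefore has expectation at most some $B>0$ that does not depend on $N$. Since $\E D_N\ge1/2$ and $D_N\le1$, the event $D_N\ge1/4$ has probability at least $1/3$. By Markov's inequality, there is a cut $\CC_N$ with $D_N\ge1/4$ and $Y\le4B$.

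Pass to a subsequence of $N$ along which the membership of each dyadic arc in $\CC_N$ is eventually constant. Let $\I$ be the family of arcs that eventually belong to $\CC_N$. These arcs are disjoint, their total length is at most $3|I_0|/4$, and $H(\I)\le|I_0|(4B+\log(1/|I_0|))$.

Let ${\cal P}_n$ be the partition of $I_0$ formed by the arcs of $\I$ of generation at most $n$ and by the arcs of generation $n$ outside them. For large $N$ in the subsequence, $\CC_N$ refines ${\cal P}_n$. The function $y\mapsto\log^+(1/(y+1/N))$ is convex, so
\[
\sum_{I\in{\cal P}_n}\beta_I\log^+\frac1{\mu_I+1/N}\le4B .
\]
Let $N\to\infty$ and then $n\to\infty$. By the differentiation theorem for measures, $w_{{\cal P}_n}\to w_\I$ almost everywhere on $I_0$. Fatou's lemma gives $\int_{I_0}\log^+(1/w_\I)\,dm\le4B|I_0|$. This contradicts (D).

{\it Step 2: construction of $v$.} Take $N$ and $g$ from Step 1. Put $c_I^*=c_I$ if $n(I)=N$. Moving up the tree, put $c_I^*=\min\{c_I,(c^*_{I'}+c^*_{I''})/2\}$, where $I'$ and $I''$ are the halves of $I$. Then $c^*_{I_0}$ is the least cost of a cut, so $c^*_{I_0}\ge L$.

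Put $v_{I_0}=L$. Moving down the tree, choose $v_{I'}$ and $v_{I''}$ proportional to $c^*_{I'}$ and $c^*_{I''}$, with arithmetic mean $v_I$. By induction, $0\le v_I\le c_I^*\le c_I$. Let $\TT$ consist, inside $I_0$, of the maximal arcs with $v_I\le\phi_I$. They cover $I_0$, because this inequality holds in generation $N$. Define $v=v_T$ on $T\in\TT$. For the arcs containing an arc of $\TT$, the number $v_I$ is indeed the mean of $v$. Properties (a) and (b) follow at once.

If $I\subset I_0$ strictly contains an arc of $\TT$, then $\phi_I<v_I\le2L+\theta(\phi_I+g_I)$. Hence $v_I\le4L+2\theta g_I$. The mean of $v$ over either half of $I$ is at most $2v_I\le8L+g_I/\kappa$. Now (\ref{budget}), summed over $I_0$, gives (c) for $n>n_0$. For $n\le n_0$, (c) follows from (a). $\Box$

\begin{lemma}\label{L4}
Let $\mu$ be a probability measure satisfying (D), and let $0<\lambda<1$. There are functions $p_j\in H^\infty$ such that $p_j(0)=1$, $p_j\to1$ locally uniformly in the disc, $\int|p_j|^2w\,dm\le\lambda$, and
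\begin{equation}\label{unif}
\sup_j\ \sup_{0\le r<1}\int\Big(|p_j(r\z)|^2\min\{P\mu(r\z),1\}+(1-r)^2|p_j'(r\z)|^2\Big)dm(\z)<\infty .
\end{equation}
\end{lemma}

{\it Proof of Lemma \ref{L4}.} Apply Lemma \ref{L3} with $L=\log(2/\lambda)$ and with an absolute constant $\kappa$ specified below. Put
\[
h(z)=\int\frac{\z+z}{\z-z}\,v(\z)\,dm(\z),\qquad p=e^{(h-L)/2}.
\]
Then $p\in H^\infty$, $p(0)=1$ and $|p|^2=e^{Pv-L}$. By (b),
\begin{equation}\label{two}
\sum_{T\in\TT}e^{v_T}\mu(T)\le2,
\end{equation}
and so $\int|p|^2w\,dm\le2e^{-L}=\lambda$. The function $v-L$ has zero mean on each arc of $\D_{n_0}$, and its norm in $L_1(m)$ is at most $2L$. Hence $p\to1$ locally uniformly as $n_0\to\infty$. It remains to bound, independently of $n_0$ and $r$, the integral over $\z$ of
\[
\Psi(z)=e^{Pv(z)}\big(\min\{P\mu(z),1\}+(1-r)^2|h'(z)|^2\big),\qquad z=r\z .
\]

Let $Z$ be the set of endpoints of the arcs of $\TT$. For $l\ge0$, put
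\[
B_l=\{\z:\dist(\z,Z)\le2^{-l}\},\qquad M_l(\z)=2^l\int_{\dist(\eta,\z)\le2^{-l}}v(\eta)\,dm(\eta),\qquad V_l=\sum_{i=0}^l2^{i-l-1}M_i .
\]
The arc in the definition of $M_l(\z)$ meets at most three arcs $I\in\D_l$, and $e^{\kappa M_l(\z)/3}$ is at most the sum of $e^{\kappa v_I}$ over them. Each $I$ occurs for a set of $\z$ of length at most $3|I|$. If $\z\in B_l$, these arcs are within distance $2^{1-l}$ of $Z$. Such an arc either contains an arc of $\TT$ or lies strictly inside some $T\in\TT$ of generation $i<l$. Each $T$ contains at most six arcs of the second kind, and for them $|I|e^{\kappa v_I}=2^{i-l}|T|e^{\kappa v_T}$. Applying (c) in generation $l$ and in every generation $i<l$, we get $\int_{B_l}e^{\kappa M_l/3}dm\le Ce^{8\kappa L}$. The weights in $V_l$ sum to less than one, and $B_l\subset B_i$ for $i\le l$. By convexity,
\begin{equation}\label{expV}
\int_{B_l}e^{\kappa V_l/3}\,dm\le Ce^{8\kappa L},\qquad l\ge0 .
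\end{equation}

Let $2^{-n-1}<1-r\le2^{-n}$. The Poisson kernel at distance $y$ is comparable to $2^{-n}/(4^{-n}+y^2)$. Differentiating the formula for $h$ shows that
\begin{equation}\label{grad}
(1-r)|h'(z)|\le2P(|v-a|)(z)\qquad\hbox{for every constant }a .
\end{equation}
Given $\z$, let $l\le n$ be the largest index with $\z\in B_l$. Below, $C_1$ is an absolute constant that does not depend on $\kappa$.

If $l=n$, splitting the Poisson integral according to dyadic distances gives $Pv(z)\le C_1V_n(\z)$. By (\ref{grad}) with $a=0$, we have $\Psi(z)\le Ce^{(C_1+4)V_n(\z)}$.

If $l<n$, then all points within distance $2^{-l-1}$ of $\z$ lie in one arc $T\in\TT$. Hence $v_T\le M_l(\z)\le2V_l(\z)$. The same splitting gives
\[
\Delta:=P(|v-v_T|)(z)\le C\sum_{i\le l}2^{i-n}\big(M_i(\z)+v_T\big)\le C_12^{l-n}V_l(\z).
\]
Comparing the Poisson kernels outside $T$, we also have
\[
P(\mu|_{\T\setminus T})(z)\le C2^{l-n}W_l(\z),\qquad\hbox{where}\quad W_l(\z)=P\mu((1-2^{-l})\z).
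\]
We use (\ref{grad}) with $a=v_T$, together with the inequalities $e^{Pv}\le e^{v_T+\Delta}\le e^{v_T}+\Delta e^{v_T+\Delta}$ and $\min\{y,1\}\le\sqrt y$. They yield
\begin{align*}
\Psi(z)&\le e^{v_T}P(\mu|_T)(z)+e^{v_T}\big(C2^{l-n}W_l(\z)\big)^{1/2}+(\Delta+4\Delta^2)e^{v_T+\Delta}\\
&\le e^{v_T}P(\mu|_T)(z)+C2^{(l-n)/2}\big(W_l(\z)+e^{(C_1+4)V_l(\z)}\big).
\end{align*}

Take $\kappa=3(C_1+4)$. Since $\int W_l\,dm=1$, estimates (\ref{two}) and (\ref{expV}) give
\[
\int\Psi(r\z)\,dm(\z)\le2+C\sum_{l\le n}2^{(l-n)/2}\big(1+e^{8\kappa L}\big)\le Ce^{8\kappa L}.
\]
The functions $p$ obtained for $n_0=1,2,\dots$ form the required sequence. $\Box$

\medskip
Lemma \ref{L4} controls integral means in the disc, whereas we need to control every partial sum. We pass from one to the other by means of an energy identity.

\begin{lemma}\label{L5}
Let $\mu$ be a probability measure satisfying (D). For every $\e>0$, there is a polynomial $Q$ such that
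\[
\|1-Q\|_\mu\le\e,\qquad\|Q\|_*\le\e,\qquad\sup_n\|S_nQ\|_\mu\le C,
\]
where $C$ is an absolute constant.
\end{lemma}

{\it Proof of Lemma \ref{L5}.} Let $0<\lambda<1$, and put
\[
F(z)=\int\frac{\z+z}{\z-z}\,d\mu(\z),\qquad\rho=\frac{P\mu}{|1+\lambda F|^2}.
\]
Since $\Re F=P\mu$, we have $\rho\le\min\{P\mu,1/\lambda\}$. Consider the seminorms given by
\[
N_r(p)^2=\int|p(r\z)|^2\rho(r\z)\,dm(\z),\qquad N'_r(p)^2=(1-r)^2\int|p'(r\z)|^2\,dm(\z).
\]
By (\ref{unif}), both are bounded on the functions $p_j$ by a constant $B$ independent of $j$ and $r$. For fixed $j$ and $r\to1$, we have $N'_r(p_j)\to0$ because $p_j\in H^2$, and $\limsup N_r(p_j)^2\le\lambda$ by bounded convergence. Also $N_r(1)\le1$, and $p_j\to1$ locally uniformly.

Given an integer $\ell$, we can therefore choose successively indices $j_1,\dots,j_\ell$ and radii $0=r_0<r_1<\dots<r_\ell<1$ such that
\[
N_r(p_{j_i})\le3/2,\qquad N'_r(p_{j_i})\le1/\ell\qquad\hbox{for }r\notin(r_{i-1},r_i).
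\]
Let $p=\sum\hat p(s)z^s$ be the arithmetic mean of $p_{j_1},\dots,p_{j_\ell}$. For every $r$, we have $N_r(p)\le3/2+B/\ell$ and $N'_r(p)\le(1+B)/\ell$. For large $\ell$, it follows that
\[
p(0)=1,\qquad\int|p|^2w\,dm\le\lambda,\qquad\sup_rN_r(p)\le2,\qquad\sup_rN'_r(p)\le\lambda .
\]
The last inequality, with $r=1-1/(2n)$, gives
\begin{equation}\label{blocks}
\sum_{s=n}^{2n}|\hat p(s)|^2\le C\lambda^2,\qquad n\ge1 .
\end{equation}

For any power series $A=\sum a_sz^s$, write $FA=\sum b_sz^s$. Then $b_s=a_s+2\sum_{i<s}a_i\int\z^{i-s}d\mu$. Expanding the square shows that
\begin{equation}\label{energy}
e_n:=\|S_nA\|_\mu^2=\Re\sum_{s\le n}\overline{a_s}\,b_s .
\end{equation}
Take $A=p/(1+\lambda F)$. Both $A$ and $FA$ belong to $H^\infty$. By (\ref{energy}) and Parseval's identity,
\begin{equation}\label{abel}
\lim_{n\to\infty}e_n=\int|A|^2w\,dm\le\lambda,\qquad(1-r^2)\sum_nr^{2n}e_n=N_r(p)^2\le4 .
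\end{equation}
Since $a_s+\lambda b_s=\hat p(s)$, identity (\ref{energy}) also gives
\begin{equation}\label{diss}
|a_s|^2+2\lambda(e_s-e_{s-1})\le|\hat p(s)|^2,\qquad s\ge1 .
\end{equation}

Let $n\ge1$. The second relation in (\ref{abel}), with $r^2=n/(n+1)$, shows that $e_i\le C$ for some $i\in[n/2,n]$. Summing (\ref{diss}) over $i<s\le n$ and using (\ref{blocks}), we get $e_n\le e_i+C\lambda$. Also $e_0=a_0^2\le1$, since $a_0=1/(1+\lambda)$. Thus all $e_n$ are bounded by an absolute constant. Summing (\ref{diss}) once more, we obtain
\[
\sum_{s=n}^{2n}|a_s|^2\le C\lambda^2+2\lambda e_{n-1}\le C\lambda,\qquad n\ge1 .
\]
For small $\lambda$ and then large $n$, the polynomial $Q=1-S_nA$ has the required properties. $\Box$

\medskip
{\it Proof of Theorem \ref{ThM}.} Statement (ii) says that $\sum_{s\ge0}\overline{k(s)}\z^s$ converges to $\bar\z$ in $L_2(\mu)$. Hence (iii) implies (ii), and (ii) implies (i) by the Cauchy--Schwarz inequality. By Lemmas \ref{L1} and \ref{L2}, (i) implies (iv), and (iv) implies (D). It remains to deduce (iii) from (D).

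We first show that, for any $f\in L_2(\mu)$, $\e>0$ and $s_0$, there is a polynomial $R$, containing only powers $\z^s$ with $s\ge s_0$, such that
\begin{equation}\label{step}
\|f-R\|_\mu\le\e,\qquad\|R\|_*\le\e,\qquad\sup_n\|S_nR\|_\mu\le C\|f\|_\mu+\e .
\end{equation}
By density, we may assume that $f=\sum_{|j|\le d}f_j\z^j$ and $\|f\|_\mu>0$. The probability measure $|f|^2\mu/\|f\|_\mu^2$ satisfies (D) by Lemma \ref{L2}. Let $Q$ be given by Lemma \ref{L5} for this measure and a number $\e'>0$. Put
\[
\widetilde Q=Q-S_{s_0+d}Q,\qquad R=f\widetilde Q .
\]
The coefficients of $Q$ have modulus at most $\e'$. Therefore $Q-\widetilde Q$ and
\[
S_nR-fS_n\widetilde Q=\sum_{|j|\le d}f_j\z^j\,(S_{n-j}\widetilde Q-S_n\widetilde Q)
\]
are $O(\e')$ uniformly on $\T$ and in $n$; here partial sums with negative index are zero. Likewise $\|R\|_*=O(\e')$. The implied constants depend only on $f$ and $s_0$. Since $\|f-fQ\|_\mu\le\e'\|f\|_\mu$ and $\|fS_nQ\|_\mu\le C\|f\|_\mu$, a small enough $\e'$ gives (\ref{step}).

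Now put $f^{(0)}=f$ and $\e_i=2^{-i-1}\e$. Apply (\ref{step}) to $f^{(i)}$ and $\e_i$ to get a polynomial $R_i$, all of whose exponents are at least $s_0$ and exceed those used before. Put $f^{(i+1)}=f^{(i)}-R_i$. The sum $R_0+R_1+\cdots$ is a power series $\sum a_s\z^s$. A partial sum that ends within $R_i$ differs from $f$ in $L_2(\mu)$ by at most $(C+1)\|f^{(i)}\|_\mu+\e_i$, which tends to zero. Finally, $\|\sum_{i\ge j}R_i\|_*\le2^{-j}\e$ for every $j\ge0$. This gives both conditions on the coefficients. $\Box$

\medskip
{\it Proof of Corollary \ref{cor}.} Let $\log w$ be integrable on an arc $J$, and let $J'$ be one half of $J$. The arc $\T\setminus J'$ has positive $\mu$-measure. The family consisting of this arc alone violates (iv). $\Box$

\medskip
{\it Proof of Theorem \ref{ThE}.} Suppose that $\sum l_i2^{-l_i}<\infty$. Let $G'_i\supset G_i$ be the set where the first $l_i-1$ digits of the $i$th block are equal. Then $|G'_i|=2^{2-l_i}\le1/2$. For each $i$, split $G'_i\setminus\bigcup_{j<i}G'_j$ into dyadic arcs of generation $n_i+l_i-1$, and let $\I$ consist of all these arcs. The uncovered set lies in $E$ and has length $\prod(1-2^{2-l_i})>0$. The function $y\log(e/y)$ increases on $[0,1]$, so $H(\I)\le C\sum l_i2^{-l_i}<\infty$. By independence of the digits, $\mu_I\ge|I\cap E|/|I|\ge|E|/2$ for all $I\in\I$. Hence $w_\I\ge|E|/2$, and (iv) fails.

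Suppose that $\sum l_i2^{-l_i}=\infty$. By the proof of Theorem \ref{ThM}, it suffices to verify (D). Let $I_0$ and $\I$ be as in (D). Put $u'=\sum_{i=i_1}^{i_2}l_i\Ind_{G_i}$, where $n_{i_1}$ is at least the generation of $I_0$. The mean of $u'$ over $I_0$ is $L=\sum_{i=i_1}^{i_2}l_i2^{1-l_i}$. Its mean over an arc $I\in\I$ of generation $n$ consists of three parts.
\begin{itemize}
\item The blocks with $n_i\ge n$ contribute at most $L$.
\item The blocks with $n_i+l_i\le n$ contribute a function that is constant on $I$. Since $w\le2^{-u}$, this constant is at most $\log_2(1/\mu_I)$.
\item At most one block has $0<j:=n-n_i<l_i$. It contributes $l_i2^{j-l_i}\le j$ if its first $j$ digits are equal on $I$, and zero otherwise.
\end{itemize}
The arcs of $\I\cap\D_n$ with a nonzero third part have total length $y\le\min\{\delta_n,2^{1-j}\}$, and so $yj\le\delta_n\log_2(e/\delta_n)$. On the uncovered set, $u'\le\log_2(1/w)$. Integrating $u'$ over $I_0$, we obtain
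\[
L\Big(|I_0|-\sum_{I\in\I}|I|\Big)\le\int_{I_0}\log_2\frac1{w_\I}\,dm+\sum_n\delta_n\log_2\frac e{\delta_n}.
\]
The last sum is finite, and $L\to\infty$ as $i_2\to\infty$. Hence the integral is infinite. This proves (i).

For (ii), choose $0=i_0<i_1<i_2<\cdots$ so that the sets $Y_j=\bigcup_{i\le i_j}G_i\setminus\bigcup_{i\le i_{j-1}}G_i$ satisfy $|Y_j|\le2^{1-j}$. Split each $Y_j$ into dyadic arcs of a single generation, using different generations for different $j$. These arcs form an admissible family $\I$ whose union is $\T\setminus E$. Let $\mu'$ have an atom of mass $|I|$ at the center of each $I\in\I$. For the measure $\Ind_E\,m+\mu'$, we have $w_\I=1$, so (iv) fails. $\Box$

\section{On the sensitivity of exact predictors to noise}\label{secRob}

Assume that (iv) holds, and fix $\e>0$. Let $k(s)=\overline{a_s}$, where the $a_s$ are given by (iii) for the function $\bar\z$. Then
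\[
\e_n:=\Big\|\z-\sum_{s=0}^nk(s)\z^{-s}\Big\|_\mu\to0 .
\]
Suppose that $x(t)=\int\z^tf\,d\mu$ is observed with an additive centered white noise $\eta$ of variance $\nu^2$. For all $t$,
\[
\E\Big|x(t+1)-\sum_{s=0}^nk(s)\big(x(t-s)+\eta(t-s)\big)\Big|^2\le\e_n^2\|f\|_\mu^2+\nu^2\sum_{s=0}^n|k(s)|^2 .
\]
By (iii), the last sum is at most $\e^2(2+\log_2n)$ for $n\ge1$, and it is $o(\log n)$ as $n\to\infty$. If the noise is instead a summable sequence, such as a finite set of outliers, no truncation is needed. Since $|k(s)|\le\e$, the full series then has error at most $\e\|\eta\|_{\ell_1}$.

The amplification of white noise can stay bounded as $n\to\infty$ only in the previously known case.

\begin{proposition}
The class $\X(\mu)$ has an exact predictor in $\ell_2$ if and only if $\mu$ is singular.
\end{proposition}

{\it Proof.} Let $k\in\ell_2$ be an exact predictor. The series $A$ from the proof of Lemma \ref{L1} is a nonzero element of $H^2$. Its partial sums tend to $A$ in $L_2(m)$ and to zero weakly in $L_1(\mu)$. Test them against bounded functions that vanish on a null set carrying the singular part of $\mu$ and are supported where $w$ is bounded. This gives $Aw=0$ almost everywhere. Since $A\ne0$ almost everywhere, $w=0$.

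The converse is contained in \cite{Po,KM}. It also follows from (\ref{energy}): for a singular probability measure, the bounded function $A=2/(1+F)$ satisfies $A(0)=1$ and $\|S_nA\|_\mu^2\to\int|A|^2w\,dm=0$. $\Box$

\section{Concluding remarks}\label{secCon}

\begin{itemize}
\item[(i)] Theorem \ref{ThM} gives an alternative for every scalar stationary process. If (iv) holds, every element of the closed linear span of the process is the sum of a series in its arbitrarily remote past. If (iv) fails, a mean-square convergent series in the past values is determined by its sum. Indeed, a nontrivial series with zero sum, divided by its first nonzero coefficient, would give (\ref{AR}).

\item[(ii)] Let $x\in\ell_2$ be a nonzero sequence with Z-transform $X$. By Parseval's identity, a series $\sum k(s)x(\cdot-s)$ converging to $x(\cdot+1)$ in $\ell_2$ exists if and only if $|X|^2m$ satisfies (iv). Thus some individual band-limited sequences have an exact predictor, by Theorem \ref{ThE}, while the classes of \cite{Do} that contain them have none, by Corollary \ref{cor}.

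\item[(iii)] Our predictors depend on $\mu$ and are obtained by an iterative construction, not by a closed formula. We give no rate for $\e_n$, and we do not claim that the bound $o(\log n)$ is optimal.

\item[(iv)] For random processes, we have proved convergence in mean square only. Almost sure convergence of (\ref{AR}), vector-valued processes, and the series expansion of the best predictor of a nondeterministic process are not treated here.
\end{itemize}

\end{document}
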